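# Sharp Bounds for Essential Efficient Sets of a Generic Objective on All Connected Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stability of efficient solutions when a generic continuous objective $f:[0,1]^n\to R^m$, $n\ge2$, is fixed first and the feasible set is chosen afterwards. If $m>n$, every compact connected feasible set has an essential efficient set with at most $\lfloor (m-1)/(m-n)\rfloor$ points. We construct arcs and topological balls on which this many points are needed. If $m\le n$, there are arcs on which every essential efficient set contains a Cantor set. Thus $2n$ objectives are necessary and sufficient for an essential solution to exist on all compact connected feasible sets. For compact convex feasible sets, two objectives suffice in every dimension. This last result persists in little Hölder spaces, but fails in $C^1$ when $m\le 2n$.

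**Keywords** Vector optimization · Essential solutions · Essential efficient sets · Generic stability · Porosity

## 1 Introduction

Generic stability theorems assert that an optimization problem behaves well for all objectives outside a meager set. For scalar problems, Kenderov [1] proved generic uniqueness of the minimizer, and Deville and Revalski [2] showed that the exceptional set is $\sigma$-porous. Essential solutions and generic properties of vector problems are studied in [3–6]. Xiang and Yin [7] used additive weights to prove that a generic continuous vector problem on a compact metric space has an essential efficient solution. They also showed that all efficient solutions are essential if the objective is injective or strongly quasiconvex.

These two sufficient conditions pass to every compact, respectively compact convex, subset of the domain. The generic theorem has no such feature, because its residual set depends on the feasible set. The related results known to us on varying problems treat generic pairs of objective and constraint set [8], a convergent sequence of problems [9], or generic values of a parameter [10]. We ask how far the results of [7] can be improved by requiring one generic objective to work on *every* feasible set of a given class.

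A fixed additive weight does not achieve this, since a continuous scalar function with a unique minimizer on every segment is strongly quasiconvex. The closest result that we know comes from dimension theory. By a theorem of Hurewicz [11], a generic map from an $n$-dimensional compact metric space to $R^m$, $m>n$, has at most $\lfloor m/(m-n)\rfloor$ points in each fiber. With [7, Corollary 3.4], this settles the question for $m\ge 2n+1$.

We first show that, on connected feasible sets, an efficient value is taken at most $\lfloor (m-1)/(m-n)\rfloor$ times. If $m\geq2$, it is taken only once on convex sets, and on sets connected by rectifiable or Hölder paths. Both statements hold outside a $\sigma$-porous set of objectives. We then prove the main result, a matching lower bound on the $n$-cube for $n\geq2$. The feasible set in this bound can be a homeomorphic copy of any prescribed compact subset of $R^n$ without isolated points. For example, a generic problem with two or three objectives on the square is stable on every compact convex subset, yet has no essential efficient solution on some topological disk.

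## 2 Generic Stability on All Feasible Sets

Let $D$ be a nonempty compact metric space, and let $C_m(D)$ be the space of continuous maps $D\to R^m$ with the uniform norm. On $R^m$ we use the maximum norm $|\cdot|$. Put $e=(1,\dots,1)$ and $e_1=(1,0,\dots,0)$. We write $u\le v$ if $u_i\le v_i$ for all $i$, and $u\ll v$ if $u_i<v_i$ for all $i$. A *continuum* is a nonempty compact connected set. It is *nondegenerate* if it has more than one point.

For $f\in C_m(D)$ and a nonempty compact set $X\subset D$, consider

$$\text{(VP)}\qquad \min f(x),\quad\text{s.t.}\quad x\in X.$$

**Definition 2.1** A point $x\in X$ is *efficient* if no $y\in X$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is *weakly efficient* if no $y\in X$ satisfies $f(y)\ll f(x)$. These points form the sets $S(f,X)\subset W(f,X)$. An *efficient fiber* is a set $X\cap f^{-1}(f(x))$ with $x\in S(f,X)$.

**Definition 2.2** (see [7]) A nonempty compact set $E\subset S(f,X)$ is an *essential efficient set* if every neighborhood of $E$ in $X$ meets $S(g,X)$ for all $g\in C_m(X)$ sufficiently close to $f|_X$. A point $x$ is an *essential solution* if $\{x\}$ is such a set. We denote by $\mu(f,X)$ the least cardinality of an essential efficient set.

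Thus $S(\cdot,X)$ is almost lower semicontinuous at $f$, in the sense of [7], exactly when $\mu(f,X)=1$. It is lower semicontinuous at $f$ exactly when all efficient solutions are essential.

**Definition 2.3** A set $F\subset C_m(D)$ is *porous* if, for some $c>0$, every ball of radius $r$ contains a ball of radius $cr$ disjoint from $F$. A countable union of porous sets is *$\sigma$-porous*. A property is *generic* if it holds outside a meager set.

**Remark 2.1** Every $\sigma$-porous set is meager. Suppose that $F$ is invariant under multiplication by positive scalars. By rescaling, $F$ is porous if there are $R,\rho>0$ such that every $f$ is within distance $R$ of the center of a $\rho$-ball disjoint from $F$.

For one-point sets, the next lemma is [7, Theorem 3.2]. The necessity part uses the same perturbation as there.

**Lemma 2.1** *A nonempty compact set $E\subset S(f,X)$ is essential if and only if every neighborhood of $E$ in $X$ contains an efficient fiber. In particular, every efficient fiber is essential.*

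*Proof* For any continuous $g$ and any $x\in X$, there is $y\in S(g,X)$ with $g(y)\le g(x)$. To find it, minimize $\sum_i g_i$ on $\{y\in X:g(y)\le g(x)\}$.

Suppose that an open set $U$ contains the efficient fiber of $x$, and let $g^j\to f$. Choose $y_j\in S(g^j,X)$ with $g^j(y_j)\le g^j(x)$. Every cluster point $y$ of $(y_j)$ satisfies $f(y)\le f(x)$, and so lies in that fiber. Hence $y_j\in U$ for large $j$. This proves sufficiency.

Now let $U\supset E$ be open and contain no efficient fiber. Choose an open $V$ with $E\subset V\subset\overline V\subset U$, and a continuous $\beta:X\to[0,1]$ equal to $0$ on $V$ and to $1$ outside $U$. For each $x\in V$ there is $y\in X\setminus U$ with $f(y)\le f(x)$. Hence $S(f-\varepsilon\beta e,X)\cap V=\emptyset$ for every $\varepsilon>0$. □

We use two standard topological facts.

- **(T1)** Each point of a nondegenerate metric continuum lies in nondegenerate subcontinua of arbitrarily small diameter [12, Chap. V].
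- **(T2)** Let $N\subset R^d$ be open and connected, with $d\ge2$. Any finite tuple of distinct points of $N$ can be sent to any other such tuple of the same length by a homeomorphism of $R^d$ with compact support in $N$.

Put $G=\mathbb Z+\frac12$. For $0<\tau<\frac14$, let $\theta_\tau:R\to R$ be the continuous function that equals the nearest integer where $\operatorname{dist}(t,G)\ge\tau$, and is affine on each remaining interval. Then $|\theta_\tau(t)-t|\le\frac12$.

The next lemma is a version of the classical approximation by maps into the skeleton of a cubical grid. Dimension means covering dimension.

**Lemma 2.2** *Let $\dim D\le n$, where $1\le n<m$. For $f\in C_m(D)$ and $\delta>0$, there is $u\in C_m(D)$ with $\|u-f\|\le2$ such that:*

(i) *every $u(x)$ has at least $m-n$ integer coordinates;*

(ii) *every continuum of diameter at least $\delta$ contains a point $x$ such that $u(x)$ has more than $m-n$ integer coordinates.*

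*Proof* Take a finite open cover of $D$ in which each point lies in at most $n+1$ members. We may require that each member has diameter less than $\delta$, and that $f$ oscillates by less than $\frac12$ on it. A subordinate partition of unity defines a map $\kappa$ from $D$ to the nerve of the cover. The nerve has dimension at most $n$, and the fibers of $\kappa$ have diameter less than $\delta$.

Assign to each vertex a vector within $\frac12$ of a value of $f$ on the corresponding member. Choose these vectors with all their coordinates algebraically independent over $\mathbb Q$. Let $\lambda$ be the extension that is affine on simplices, and put $h=\lambda\circ\kappa$. Then $\|h-f\|\le1$.

At a point of a $d$-simplex, at most $d$ coordinates of $\lambda$ lie in $G$. Otherwise, restrict the $d+1$ vertex vectors to $d+1$ such coordinates and subtract the corresponding vector of $G^{d+1}$. The resulting determinant would vanish, contrary to algebraic independence. For the same reason, any $n$ coordinates of $\lambda$ define an injective map on each $n$-simplex. Hence only finitely many points of the nerve have $n$ coordinates of $\lambda$ in $G$.

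For $\tau\geq0$, let $D^r_\tau$ be the compact set of points at which at least $r$ coordinates of $h$ have distance at most $\tau$ from $G$. Then $D_0^{n+1}$ is empty. The set $D_0^n$ lies in finitely many fibers of $\kappa$, so it contains no continuum of diameter at least $\delta$. Both statements remain true for small $\tau>0$, by compactness of $D$ and of its space of subcontinua in the Hausdorff metric. For such a $\tau$, put $u_i=\theta_\tau\circ h_i$. □

**Theorem 2.1** *Let $\dim D\le n$, where $1\le n<m$, and put*
$$q=\left\lfloor\frac{m-1}{m-n}\right\rfloor .$$
*For all $f$ outside a $\sigma$-porous subset of $C_m(D)$ and every continuum $X\subset D$, each efficient fiber has at most $q$ points. In particular, $\mu(f,X)\le q$.*

*Proof* Put $k=q+1$, so that $k(m-n)\ge m$. Fix pairwise disjoint closed sets $A_0,\dots,A_{k-1}\subset D$ and $\delta>0$. Let $F$ consist of those $f$ for which there are points $x_j\in A_j$ and a continuum $C\subset A_0$ with
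$$f(x_0)=\dots=f(x_{k-1}),\qquad \operatorname{diam}C\ge\delta,\qquad x_0\in W(f,C).$$
Let the $A_j$ range over the closures of the members of a countable base, and let $\delta$ range over the positive rationals. By (T1), the resulting sets $F$ cover all $f$ for which the conclusion fails. It suffices to show that $F$ is porous.

(I) We construct a homeomorphism of $R^m$ that raises every possible $k$-fold value above its surroundings.

Let $\Sigma$ be the set of vectors with at least $m-n$ integer coordinates. Put
$$\Sigma_j=\Sigma+\frac jk e,\qquad P=\bigcap_{j=0}^{k-1}\Sigma_j.$$
A point of $P$ has at least $m-n$ coordinates in each of the $k$ classes $\mathbb Z+j/k$. Since $k(m-n)\ge m$, it has exactly $m-n$ in each class and no others. The set $P$ may be empty.

Put $a=1/(4k)$. For $p\in P$, let
$$Q_p=\{v:|v-p|<2a\},\qquad M_p=\{v\in\Sigma:|v-p|=a/2\}.$$
The cubes $Q_p$ are pairwise disjoint. The segment $[p,p+ae]$ misses $M_p$, because $p+\frac a2e$ has no integer coordinate. By (T2), a homeomorphism with compact support in $Q_p\setminus M_p$ sends $p$ to $p+ae$. Making these choices periodically gives a homeomorphism $\Psi$ of $R^m$ that commutes with integer translations and satisfies
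$$|\Psi(v)-v|\le1,\qquad \Psi(p)=p+ae,\qquad \Psi|_{M_p}=\mathrm{id}\quad(p\in P).$$

There is $\rho\in(0,a/8)$ with the following property. If $v_j\in\Sigma_j$ and $|\Psi(v_j)-\Psi(v_0)|\le2\rho$ for all $j$, then some $p\in P$ satisfies
$$|v_0-p|<a/2,\qquad |\Psi(v_0)-\Psi(p)|<a/4. \tag{1}$$
Otherwise take counterexamples with $\rho\to0$. After integer translations they are bounded, so a subsequence converges. As $\Psi$ is injective, the $k$ limits coincide and belong to $P$. Then (1) holds eventually, a contradiction.

(II) Given $f$, take $u$ from Lemma 2.2 and a continuous $\beta:D\to[0,1]$ equal to $j/k$ on $A_j$. Put $g=\Psi\circ(u+\beta e)$. Then $\|g-f\|\le4$.

Suppose that $\|f'-g\|<\rho$ and that $f'\in F$, with points $x_j$ and continuum $C$. Apply (1) to $v_j=u(x_j)+\frac jke$. We obtain $p\in P$ with
$$|u(x_0)-p|<a/2,\qquad g(x_0)\ge p+\tfrac{3a}4e.$$
At some point of $C$, the map $u$ has more integer coordinates than $p$, and therefore has distance at least $1/k$ from $p$. Since $C$ is connected and $u(C)\subset\Sigma$, there is $z\in C$ with $u(z)\in M_p$. Consequently,
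$$g(z)=u(z)\le p+\tfrac a2e\le g(x_0)-\tfrac a4e.$$
This gives $f'(z)\ll f'(x_0)$, contrary to $x_0\in W(f',C)$. Remark 2.1 completes the proof. □

For convex feasible sets, the dimension plays no role. We prove this for a larger class of sets.

**Definition 2.4** Let $\Gamma\subset C([0,1],D)$. A compact set $X\subset D$ is *$\Gamma$-accessible* if each of its points is the initial point of a nonconstant path of $\Gamma$ lying in $X$.

**Lemma 2.3** (Levin [13], Krasinkiewicz [14]) *The functions whose fibers contain only hereditarily indecomposable continua are dense in $C_1(D)$. In particular, the functions that are nonconstant along every nonconstant path are dense.*

**Theorem 2.2** *Let $D$ be any compact metric space, let $m\ge2$, and let $\Gamma\subset C([0,1],D)$ be $\sigma$-compact. For all $f$ outside a $\sigma$-porous subset of $C_m(D)$ and every $\Gamma$-accessible $X$, the function $f_1-f_2$ is injective on $W(f,X)$. In particular, all efficient solutions on $X$ are essential.*

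*Proof* Write $\ell f=f_1-f_2$. Adding to $\Gamma$ all initial pieces $t\mapsto\gamma(st)$, $0\le s\le1$, preserves $\sigma$-compactness. The nonconstant paths of the enlarged family form an increasing union of countably many compact sets.

Fix one such set $\Gamma_0$ and disjoint closed sets $A_0,A_1\subset D$. Let $F$ consist of those $f$ for which there are $\gamma_0,\gamma_1\in\Gamma_0$ with
$$\gamma_j([0,1])\subset A_j,\qquad \gamma_j(0)\in W(f,\gamma_j([0,1])),\qquad \ell f(\gamma_0(0))=\ell f(\gamma_1(0)).$$
A nonconstant path has nonconstant initial pieces of arbitrarily small diameter. Hence countably many sets $F$ cover all exceptions to the theorem. We show that $F$ is porous.

Given $f$, use Lemma 2.3 to choose $\varphi$ with $\|\varphi-\ell f\|\le\frac12$ that is nonconstant along every nonconstant path. Take $\delta>0$ smaller than the diameters of all paths in $\Gamma_0$, and so small that $f$ oscillates by at most $L=1$ on sets of diameter $\delta$.

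The initial pieces of diameter exactly $\delta$ of paths in $\Gamma_0$ form a compact family. On this family, $\max_t\operatorname{dist}(\varphi(\gamma(t)),G)$ is continuous and positive. Thus, for some $\tau\in(0,\frac18)$, every $\gamma\in\Gamma_0$ passes through a point $z$ with
$$\operatorname{dist}(\varphi(z),G)\ge2\tau,\qquad |f(z)-f(\gamma(0))|\le L. \tag{2}$$

Choose a Lipschitz function $\psi:R\to[0,1]$ equal to $1$ where $\operatorname{dist}(t,G)\le\tau$ and to $0$ where $\operatorname{dist}(t,G)\ge2\tau$. Choose a Lipschitz function $\beta:D\to[0,\frac12]$ equal to $j/2$ on $A_j$. Define
$$g=f+(\theta_\tau\circ\varphi-\ell f+\beta)e_1+(L+4)(\psi\circ\varphi)e. \tag{3}$$
The coefficient of $e_1$ has absolute value at most $\frac32$, so $\|g-f\|\le L+6$. Moreover, $\ell g=\theta_\tau\circ\varphi+\beta$.

Suppose that $\|f'-g\|<\frac18$ and that $f'\in F$, with paths $\gamma_j$ starting at $x_j$. If $\operatorname{dist}(\varphi(x_j),G)\le\tau$, the point $z$ from (2) satisfies $g(z)\le g(x_j)-e$. Then $f'(z)\ll f'(x_j)$, which is excluded. Hence
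$$\ell g(x_0)\in\mathbb Z,\qquad \ell g(x_1)\in\mathbb Z+\tfrac12.$$
Since $\|\ell f'-\ell g\|<\frac14$, this contradicts $\ell f'(x_0)=\ell f'(x_1)$. Apply Remark 2.1. □

**Corollary 2.1** *Let $D=[0,1]^n$ and $m\ge2$. For all $f$ outside a $\sigma$-porous set, all efficient solutions are essential on every compact $X\subset D$ in which any two points are joined by a rectifiable or Hölder path. This includes every compact convex $X$.*

*Proof* The Hölder paths of all exponents form a $\sigma$-compact family by the Arzelà–Ascoli theorem. Rectifiable paths have Lipschitz parametrizations. Apply Theorem 2.2, noting that one-point sets are trivial. □

**Remark 2.2** Two objectives are necessary. For $m=1$, Lemma 2.1 shows that an essential solution exists exactly when the minimizer is unique.

Suppose that $f$ is not strongly quasiconvex, so that $f(z)\ge\max\{f(x),f(y)\}$ for some $z$ strictly between $x$ and $y$. By symmetry, assume that $a=\min_{[x,z]}f\ge\min_{[z,y]}f$. Take $x'\in[x,z)$ with $f(x')=a$, and let $y'$ be the first point of $[z,y]$ with value $a$. Both points minimize $f$ on $[x',y']$.

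Thus, for one objective, stability on all compact convex sets forces strong quasiconvexity, which is the hypothesis of [7, Corollary 3.3]. For two or more objectives, that stability is generic.

For $D=[0,1]^n$ and $0<\alpha<1$, the *little Hölder space* $c^\alpha_m(D)$ is the closure of $C^1(D,R^m)$ in the $\alpha$-Hölder norm. Uniform convergence with bounded Lipschitz constants implies convergence in this norm. In particular, the space contains all Lipschitz maps.

**Theorem 2.3** *Let $D=[0,1]^n$, $m\ge2$ and $0<\alpha<1$. For generic $f\in c^\alpha_m(D)$, all efficient solutions are essential on every compact convex $X\subset D$.*

*Proof* Take $F$ as in the proof of Theorem 2.2, with $\Gamma_0$ the segments of length at least some $\delta>0$. It suffices to approximate any $f\in C^1$, in the Hölder norm, by Lipschitz maps that have uniform neighborhoods disjoint from $F$.

Let $\omega(x)=\sum_{i=1}^n3^{-i}\cos x_i$, so that $|\omega|<\frac12$. Along any line, $\omega$ is bounded and analytic. It is also nonconstant, since the amplitude of its first nonconstant term exceeds the sum of the later amplitudes. Hence it is not affine on any segment. By periodicity and compactness, there is $\tau\in(0,\frac18)$ such that, on every unit segment, $\omega$ has uniform distance at least $3\tau$ from all affine functions.

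For small $\eta>0$, put
$$\varphi(x)=\ell f(x)/\eta+\omega(x/\eta).$$
On segments of length $\eta$, the first term is within $o(1)$ of an affine function, uniformly as $\eta\to0$. So $\varphi$ cannot stay within $2\tau$ of a constant on such a segment. Therefore (2) holds for $f/\eta$, with $L$ a Lipschitz constant of $f$.

Define $g$ by (3) with $f/\eta$ in place of $f$. The uniform ball of radius $\eta/8$ about $\eta g$ misses $F$. The maps $\eta g-f$ have uniform norm $O(\eta)$. Their Lipschitz constants are bounded, because $\tau$ does not depend on $\eta$. Hence $\eta g\to f$ in the Hölder norm. □

Upper semicontinuity cannot be added to Corollary 2.1.

**Example 2.1** Let $D=[0,1]^n$ and $m\ge2$. By an arbitrarily small change, any objective can be made equal to $c+\eta(a(t),t,\dots,t)$ along a short segment, which we identify with $[0,1]$. Here $\eta>0$, and $a$ interpolates linearly the values $0,1,1,-1$ at $0,\frac13,\frac23,1$.

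Let $g$ be within $\eta/10$ of this objective. A minimizer $s$ of $g_1$ on $[0,\frac23]$ satisfies $s<\frac13$. Let $t$ be the first point after $\frac23$ with $g_1(t)=g_1(s)$, and put $X=[0,t]$. The point $s$ dominates $t$, so $S(g,X)$ lies in the open set $X\setminus\{t\}$. But for every $\varepsilon>0$, the point $t$ uniquely minimizes the first coordinate of $g+\varepsilon|\cdot-t|e$ on $X$, and so is efficient for that objective.

Thus every $g$ in an open dense set has a segment $X$ such that $S(\cdot,X)$ is not upper semicontinuous at $g$.

## 3 Lower Bounds for Essential Efficient Sets

In this section $D=[0,1]^n$ with $n\ge2$. Balls in $R^n$ are open and Euclidean, and boundaries are taken in $R^n$. We show that Theorem 2.1 is sharp even when the topological type of the feasible set is prescribed.

**Lemma 3.1** (Browder [15]) *Let $C$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi:[a,b]\times C\to C$ be continuous. Then $\{(t,x):\Phi(t,x)=x\}$ contains a continuum meeting both $\{a\}\times C$ and $\{b\}\times C$.*

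**Lemma 3.2** (Banach–Mazur, Oxtoby; see [16, Theorem 8.33]) *Two players alternately choose nonempty open subsets of $C_m(D)$, each contained in the preceding one. If the second player has a strategy forcing the intersection to lie in a set $Q$, then the complement of $Q$ is meager.*

The basic construction places, next to a feasible set, a continuum of $k$-fold points that leads to smaller values and survives perturbation.

**Lemma 3.3** *Let $k(m-n)\le m-1$. Let $X\subset D$ be compact, $g\in C_m(D)$, $c\in R^m$ and $\eta>0$. Let $B_1,\dots,B_k\subset D$ be disjoint balls, centered on $\partial X$, on which $|g-c|<\eta$. Then there are $g'\in C_m(D)$ and compact convex sets $T_j\subset B_j$ meeting $\partial X$ such that:*

(i) *$g'=g$ outside the balls, and $|g'-c|\le8\eta$ on them;*

(ii) *$g'\ge c-4\eta e$ on each $(X\cap B_j)\cup T_j$;*

(iii) *if $h\in C_m(D)$ and $|h-g'|\le\eta/4$ on the balls, there is a continuum $Z\subset\prod_jB_j$ on which $h(z_1)=\dots=h(z_k)$. It meets $\prod_jT_j$, and at one of its points the common value is at most $c-5\eta e$.*

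*Proof* Choose disjoint sets $I_1,\dots,I_k\subset\{1,\dots,m-1\}$, each with $\max\{m-n,0\}$ elements. Put
$$V_j=\{u\in R^m:|u|\le1,\ u_i=0\text{ for }i\in I_j\cup\{m\}\}.$$
This cube has dimension at most $n-1$. Identify it with a coordinate section of $[-1,1]^{n-1}$, and let $\pi_j$ be the coordinate projection onto it.

Choose $b\notin X$ so close to the center of $B_j$ that both $b$ and a point $x^*\in X$ nearest to $b$ lie in $B_j$. Then $x^*\in\partial X$, and $[b,x^*)$ misses $X$. Take affine coordinates $(s,w)\in R\times R^{n-1}$ with $x^*=(0,0)$ and $b=(-7,0)$. If the unit of $w$ is small enough, the box
$$R_j=[-7,0]\times[-1,1]^{n-1}$$
lies in $B_j$, and its part $s\le-2$ misses $X$. Let $T_j$ be its part $s\ge-2$.

On $R_j$, put $a_j(s,w)=c+\eta(se+\pi_j(w))$. Extend $a_j$ to $D$ by composing with a retraction onto $R_j$. Then $|a_j-c|\le8\eta$, and $a_j\ge c-3\eta e$ on $T_j\supset X\cap R_j$.

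Choose a continuous $\chi_j:D\to[0,1]$ equal to $1$ on $R_j$, with compact support in $B_j$. Take this support so close to $R_j$ that $a_j\ge c-4\eta e$ on its intersection with $X$. Set $g'=(1-\chi_j)g+\chi_ja_j$ on $B_j$, and $g'=g$ elsewhere. This proves (i) and (ii).

For (iii), restrict $h$ to $[-7,0]\times V_j\subset R_j$ and write
$$\frac{h(s_j,u_j)-c}{\eta}=(s_j+\sigma_j)e+u_j+\xi_j,\qquad (\xi_j)_m=0.$$
Here $\sigma_j$ and $\xi_j$ are continuous functions of $(s_j,u_j)$, with $|\sigma_j|\le\frac14$ and $|\xi_j|\le\frac12$. Define $y\in R^m$ by $y_i=(\xi_j)_i$ for $i\in I_j$, and $y_i=0$ for all remaining $i$. Then $|y|\le\frac12$ and $y-\xi_j\in V_j$. For $t\in[-6,-1]$, the formula
$$\Phi\big(t,(s_j,u_j)_j\big)=(t-\sigma_j,\ y-\xi_j)_j$$
therefore defines a continuous family of self-maps of $\prod_j([-7,0]\times V_j)$.

At a fixed point, all $k$ values of $h$ equal $c+\eta(te+y)$. If $t=-1$, every $s_j\ge-\frac54$, so the fixed point lies in $\prod_jT_j$. If $t=-6$, the common value is at most $c-5\eta e$. Let $Z$ be the projection of the continuum given by Lemma 3.1. □

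**Theorem 3.1** *Let $n\ge2$, and let $K\subset R^n$ be a nonempty compact set without isolated points.*

(i) *Let $k\geq2$ satisfy $k(m-n)\le m-1$. For generic $f\in C_m(D)$, there is a homeomorphism $H$ of $R^n$ with $H(K)\subset D$ and $\mu(f,H(K))\ge k$.*

(ii) *Let $m\le n$. For generic $f\in C_m(D)$, there is a homeomorphism $H$ of $R^n$ with $H(K)\subset D$ such that every essential efficient set of $f$ on $H(K)$ contains a Cantor set.*

*Proof* Put $k_l=k$ in case (i) and $k_l=2^l$ in case (ii). In either case, Lemma 3.3 applies to $k_l$ balls.

The boundary of $K$ has no isolated points. Indeed, a punctured ball is connected, so if it misses $\partial K$, it lies inside $K$ or outside $K$. A center belonging to $K$ would then be an interior point or an isolated point of $K$.

(I) We describe a strategy for the second player in Lemma 3.2. At stage $l$, this player records:

- a homeomorphism $H_l$ of $R^n$ with $X_l=H_l(K)\subset\operatorname{int}D$;
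- a number $0<\eta_l<2^{-l}$ and a map $g^l\in C_m(D)$;
- finitely many *clusters*, each consisting of a vector $c$ and $k_l$ balls centered on $\partial X_l$.

The closures of all balls of stage $l$ are disjoint and lie in $\operatorname{int}D$. The player's move is $\{f:\|f-g^l\|<\eta_l/4\}$. We call $c-5\eta_le$ the *target* of a cluster. The following conditions are maintained.

- **(a)** Each ball $B$ of stage $l$ satisfies $\operatorname{diam}B<2^{-l}$ and $\operatorname{diam}H_l^{-1}(B)<2^{-l}$.
- **(b)** On the balls of each cluster, $|g^l-c|\le8\eta_l$. These balls contain compact convex sets $T_j$ meeting $\partial X_l$ for which Lemma 3.3(iii) holds with $g^l,c,\eta_l$.
- **(c)** If $x$ lies in $X_l$ or in one of the sets $T_j$, then $g^l(x)\ge c-4\eta_le$ for some cluster of stage $l$.
- **(d)** Each cluster of stage $l+1$ has a *parent* of stage $l$. Each ball of the parent contains the closures of exactly $k_{l+1}/k_l$ of its balls.
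- **(e)** $H_{l+1}=h_l\circ H_l$, where $h_l$ maps each ball of stage $l$ onto itself and is the identity outside these balls.
- **(f)** For each target $b$ of stage $l$, some target $b'$ of stage $l+1$ satisfies $b'\le b$.

At every stage, begin by choosing $g$ in the opponent's open set. Then choose the new number $\eta$ so small that this set contains the $10\eta$-ball about $g$. Lemma 3.3 will change $g$ by at most $9\eta$, so the move will be legal.

At stage 1, let $c$ be the value of $g$ at an interior point of $D$. Let $H_1$ be a similarity sending $K$ into a small ball in $\operatorname{int}D$ on which $|g-c|<\eta$. Choose $k_1$ points of $\partial X_1$, and apply Lemma 3.3 to sufficiently small balls about them. This gives (a)–(c) with one cluster.

Suppose that stage $l$ is complete and that $g$ and $\eta=\eta_{l+1}$ have been chosen. Since $\|g-g^l\|<\eta_l/4$, condition (b) supplies a continuum $Z$ for $g$ in each cluster. Let $Y$ be the compact set of all common values of $g$ on these continua.

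Every target of stage $l$ is at least some element of $Y$. By (c), the same is true of every value of $g$ on $X_l$ and on the sets $T_j$. Choose a finite set $Y'\subset Y$ such that each point of $Y$ has distance less than $\eta$ from $Y'$. The open set
$$O=\{x\in\operatorname{int}D:\ g(x)\gg c'-\eta e\text{ for some }c'\in Y'\}$$
then contains $X_l$, all the sets $T_j$, and all coordinate projections of the continua $Z$.

For each $c'\in Y'$, select a tuple $(z_1,\dots,z_{k_l})$ with common value $c'$ in one of the continua. All selected points are distinct: different tuples have different values, and the points of one tuple lie in disjoint balls.

Consider a ball $B_j$ of stage $l$. The union of $T_j$ and the $j$th projection of the corresponding $Z$ is connected. It therefore lies in one component $N$ of $O\cap B_j$. This component contains all selected points in $B_j$. It also meets $\partial X_l$, and so contains infinitely many points of $\partial X_l$. By (T2), a homeomorphism with compact support in $N$ carries suitable points of $\partial X_l$ onto the selected points.

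Let $h_l$ combine these homeomorphisms over all balls, and define $H_{l+1}$ by (e). Then $X_{l+1}\subset O$, and every selected point lies on $\partial X_{l+1}$.

For each $c'\in Y'$, use the selected tuple as the centers of a new cluster with vector $c'$. In case (ii), add near each center a second center on $\partial X_{l+1}$, keeping all centers distinct. Choose these additional points close enough, and the balls small enough, that the closures are disjoint, (a) and (d) hold, and $|g-c'|<\eta$ on the balls. Apply Lemma 3.3 to every new cluster, with $X=X_{l+1}$, to obtain $g^{l+1}$.

Condition (b) follows from the lemma. Condition (c) follows from Lemma 3.3(ii) inside the new balls, and from $X_{l+1}\subset O$ outside them. Finally, given an old target $b$, choose $y\in Y$ with $y\le b$ and $c'\in Y'$ with $|c'-y|<\eta$. Then $c'-5\eta e\le b$, which proves (f).

(II) Let $f$ lie in all the open sets of a play. Then
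$$\|f-g^l\|<\eta_l/4,\qquad |f-c|\le9\eta_l\ \text{ on the balls of a stage-$l$ cluster with vector }c. \tag{4}$$
By (a) and (e), both $(H_l)$ and $(H_l^{-1})$ converge uniformly. Their limits are mutually inverse, so $H=\lim H_l$ is a homeomorphism. Put $X=H(K)$. Then $X_l\to X$ in the Hausdorff metric, and $X\subset D$.

For each target $b$, there is $x'\in X$ with $f(x')\le b$. To see this, use (f) to choose a cluster with target at most $b$ at every later stage $r$. By (4), a center $x_r\in X_r$ of one of its balls satisfies $f(x_r)\le b+14\eta_re$. Any limit point of $(x_r)$ serves as $x'$.

Suppose that $x\in X$ lies outside all balls of some stage $l$. By (d) and (e), every $h_r$ with $r\geq l$ fixes $x$. Hence $H_l^{-1}(x)=H^{-1}(x)\in K$, that is, $x\in X_l$. By (c) and (4), $f(x)\gg b$ for some target $b$. Thus $x$ is not weakly efficient on $X$.

Consequently, each $x\in S(f,X)$ lies in a ball of every stage. The clusters of these balls form a branch, in which each cluster is the parent of the next. By (4), their vectors tend to $f(x)$. By (d), any ball of any cluster on this branch contains a nested sequence of closed balls from the later clusters on the branch. Their common point is a limit of centers, so it lies in $X$. By (4), its value is $f(x)$. We have proved that
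$$\text{at every stage, each efficient fiber meets all balls of some cluster.} \tag{5}$$

(III) Let $E$ be an essential efficient set of $f$ on $X$. Call a cluster *full* if $E$ meets the closure of each of its balls.

Every stage has a full cluster. Otherwise, choose from each cluster of that stage one closed ball disjoint from $E$, and remove these balls from $X$. By (5), the remaining neighborhood of $E$ contains no efficient fiber, contrary to Lemma 2.1. In case (i), it follows that $E$ has at least $k$ points.

The parent of a full cluster is full. By König's lemma, there is an infinite branch of full clusters. In case (ii), its closed balls form a binary nested system with diameters tending to zero. They define a Cantor set, which lies in $E$ because $E$ is closed. Lemma 3.2 now gives both assertions. □

Combining Theorems 2.1 and 3.1 gives the exact worst case.

**Corollary 3.1** *Let $2\le n<m$. For generic $f\in C_m([0,1]^n)$,*
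$$\max\{\mu(f,X):X\subset[0,1]^n\text{ a continuum}\}=\left\lfloor\frac{m-1}{m-n}\right\rfloor.$$
*The maximum is attained on an arc, and also on a set homeomorphic to the closed $n$-ball.*

**Corollary 3.2** *Let $n\ge2$. For generic $f\in C_m([0,1]^n)$, the following statements hold.*

(i) *If $m\ge2n$, all efficient solutions are essential on every continuum.*

(ii) *If $m<2n$, there are an arc and a topological closed $n$-ball on which no efficient solution is essential.*

*Proof* If $m\ge2n$, then $q=1$ in Theorem 2.1, and Lemma 2.1 applies. If $m<2n$, take $k=2$ in Theorem 3.1(i). □

Finally, Theorem 2.3 does not extend to continuously differentiable objectives.

**Theorem 3.2** *Let $2\le k\le n+1$ and $k(m-n)\le m$. There is a nonempty open subset of $C^1(D,R^m)$ each of whose members $g$ satisfies $\mu(g,X)=k$ on some simplex $X\subset D$. In particular, for $m\le2n$, a nonempty open set of $C^1$ objectives have no essential solution on some segment.*

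*Proof* Take affinely independent points $x_1,\dots,x_k\in\operatorname{int}D$. Choose linear maps $L_j:R^n\to R^m$ such that $L_j(x_i-x_j)\gg0$ for $i\ne j$, and such that
$$(y_1,\dots,y_k)\mapsto(L_jy_j-L_1y_1)_{j=2}^k$$
is onto $R^{m(k-1)}$.

These requirements are compatible. The first defines a nonempty open set of tuples $(L_j)$. The second holds when the range of $L_j$ is $\{v:v_i=0\text{ for }i\in I_j\}$, for disjoint sets $I_j\subset\{1,\dots,m\}$ of size $\max\{m-n,0\}$. Some maximal minor is therefore a nonzero polynomial in the entries of the $L_j$, so the second requirement holds on a dense set.

Choose smooth cutoff functions $\chi_j:D\to[0,1]$ with disjoint supports, equal to $1$ near $x_j$. Put
$$f(x)=\sum_j\chi_j(x)L_j(x-x_j)+\Big(1-\sum_j\chi_j(x)\Big)e.$$
Then $f$ vanishes at the points $x_j$, and $f\gg0$ on the rest of their convex hull.

By the implicit function theorem, every $g$ sufficiently close to $f$ in $C^1$ takes a common value $c$ at points $x_j'$ close to $x_j$. Let $X$ be their convex hull. On a fixed ball about $x_j$, the derivative of $g$ maps each edge vector $x_i'-x_j'$, $i\neq j$, to a strictly positive vector. Hence $g\gg c$ on the part of $X\setminus\{x_j'\}$ in that ball. Outside these balls, the same inequality holds on $X$ by uniform closeness.

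Thus the $k$ vertices form the only efficient fiber, and Lemma 2.1 gives $\mu(g,X)=k$. □

**Remark 3.1** For $n<m\le2n$, one may take $k=\lfloor m/(m-n)\rfloor$ in Theorem 3.2. Thus, on an open set of $C^1$ objectives, convex feasible sets already attain Hurewicz's bound.

## 4 Conclusions

The generic theorem of [7] provides an essential solution on a feasible set fixed in advance. We have determined how much of this remains true when a generic continuous objective on the $n$-cube, $n\geq2$, is fixed first.

Section 2 shows that all efficient solutions are essential on all compact convex feasible sets when $m\ge2$, and on all compact connected feasible sets when $m\ge2n$. The exceptional objectives form a $\sigma$-porous set. Upper semicontinuity cannot be added, even on segments.

Section 3 shows that $2n$ cannot be lowered, even for arcs or topological balls. For $m>n$, the smallest essential efficient set on a continuum has exactly $\lfloor(m-1)/(m-n)\rfloor$ points in the worst case. For $m\le n$, there are arcs on which every essential efficient set is uncountable.
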